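# A Short Proof of Flynn's Decomposition of the Opportunity Cost of Steady State Policies

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

When a deterministic dynamic program is too large to solve, one can settle for a *steady state policy* (SSP). Such a policy steers the system from each state of a set $S_0$ to a target $s^*$ in finitely many stages and holds it there. Its *opportunity cost* is the upper limit, as $N\to\infty$, of the amount by which its undiscounted $N$-stage cost exceeds the optimal one.

In [6, Theorem 6.1], Flynn splits this loss uniquely into three nonnegative penalties: one for the route taken to $s^*$, one for going to $s^*$ at all, and one for never leaving. He also bounds the penalties. His hypothesis is that some *excessive function* is finite and bounded above on the states accessible from $S_0$. His proof draws on the theory of the greatest and least excessive functions in [5], on limits and bounds from [4], and on a finiteness theorem [6, Theorem 5.1] that extends a bound in [3].

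This paper proves all parts of the decomposition theorem from the definitions, under the same hypothesis, and proves the finiteness theorem along the way. Shift the costs so that staying at $s^*$ is free. Let $p$ be what the policy pays to reach $s^*$ from $s$, let $g(s)$ be the infimum of the costs of all such trips, and let $v(s)$ be the lower limit of the optimal $N$-stage costs. The opportunity cost is then $p-v(s)$, and

$$p\;\geqslant\; g(s)\;\geqslant\; g(s)+v(s^*)\;\geqslant\; v(s).$$

The three penalties are the three gaps in this chain.

The saving comes from working with $v$ itself, where [6] works with differences of optimal costs at two states. The only lemma needed records that paths can be concatenated and that waiting at $s^*$ costs nothing. The chain then gives the identity, the signs of the terms, and their finiteness at once. The least excessive function is not needed, and no result is imported. The argument also uses no compactness or continuity, so it covers arbitrary state and action sets, provided the costs are bounded and there is a cheapest action for staying at $s^*$.

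The tools are classical. For an excessive function, inequality (3.5) below is the dissipation inequality of Willems [8]; Grüne [7] surveys its use in optimal control, together with the cost shift. Producing solutions of this inequality as lower limits of optimal costs is a standard device of weak KAM theory, where $g$ corresponds to the Peierls barrier (see [2, 9] for that theory). A sum of an approach cost and a departure cost, like $g(s)+v(s^*)$, appears in the expansion of Ašković, Trélat, and Zidani [1], who treat continuous-time problems under strict dissipativity and controllability assumptions. The two theorems below are Flynn's, and so is the uniqueness argument. Identity (4.2) is a form of his Lemma 6.1. We know of no proof of the decomposition other than the one in [6], and our description of [3–5] relies on the account given there.

Section 2 fixes notation and Section 3 contains the lemma. Section 4 proves the finiteness theorem and Section 5 the decomposition.

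## 2. The Model

Let $S$ be a set of states. Each $s\in S$ has a nonempty set $A(s)$ of actions. Action $a\in A(s)$ costs $c(a,s)$ and leads to the state $t(a,s)\in S$. The real function $c$ is bounded.

An *$N$-stage path* $P$ consists of an initial state and $N\geqslant0$ successive feasible actions. Write $c(P)$ for its total cost, which is $0$ when $N=0$. Let $V_*^N(s)$ be the infimum of $c(P)$ over the $N$-stage paths from $s$. Let $V^N(s,s')$ be the infimum over those that end at $s'$, with $\inf\varnothing=\infty$. For $S_0\subseteq S$, let $\mathrm{ACS}(S_0)$ be the set of endpoints of paths that start in $S_0$.

A *policy* $\pi$ assigns an infinite feasible action sequence to each initial state $s$. If $V_\pi^N(s)$ is the cost of the first $N$ of these actions, the *opportunity cost* of $\pi$ at $s$ is

$$\mathrm{OC}(\pi,s)=\limsup_N\,[V_\pi^N(s)-V_*^N(s)]. \tag{2.1}$$

Fix a *target* $s^*$ at which the minimum

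$$c_f(s^*)=\min\{c(a,s^*):a\in A(s^*),\ t(a,s^*)=s^*\}$$

exists, and call a minimizer a *stabilizing action*. In the model of [6], compactness and continuity assumptions make this minimum exist at every state where the system can stay. That model is therefore a special case of this one.

## 3. Excessive Functions and Paths

A function $W:S\to[-\infty,\infty]$ is *excessive at $s^*$* if $W(s^*)=0$ and

$$W(s)\leqslant c(a,s)-c_f(s^*)+W(t(a,s)),\qquad\text{for } s\in S,\ a\in A(s). \tag{3.1}$$

In the notation of [6], put

$$\mathrm{OC}(s^*)=\lim_N\,[Nc_f(s^*)-V_*^N(s^*)], \tag{3.2}$$

$$W^{\mathrm G}_{s^*}(s)=\lim_N\,[V^N(s,s^*)-Nc_f(s^*)], \tag{3.3}$$

$$V^\infty_{s^*}(s)=\liminf_N\,[V_*^N(s)-V_*^N(s^*)]. \tag{3.4}$$

Lemma 3.1(b) shows that the first two limits exist in $[-\infty,\infty]$. The target is an *optimal steady state* if $\mathrm{OC}(s^*)$ is finite.

Subtracting $c_f(s^*)$ from $c$ lowers every $N$-stage cost by $Nc_f(s^*)$. This does not affect (2.1), (3.1)–(3.4), or the assertions of Theorems 4.1 and 5.1. We state those theorems for general costs, but *in all proofs and remarks we take $c_f(s^*)=0$*. With this normalization, define

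$$g(s)=\liminf_N V^N(s,s^*),\qquad v(s)=\liminf_N V_*^N(s),\qquad\text{for } s\in S.$$

**Lemma 3.1.** *Suppose $c_f(s^*)=0$.*

(a) *Let $F$ be $g$, $v$, or any function excessive at $s^*$. Then*

$$F(x)\leqslant c(P)+F(y),\qquad\textit{for every path } P \textit{ from } x \textit{ to } y. \tag{3.5}$$

(b) *The sequences $V^N(s,s^*)$ and $V_*^N(s^*)$ are nonincreasing in $N\geqslant0$. Consequently,*

$$W^{\mathrm G}_{s^*}(s)=g(s)=\inf\{c(P):P\textit{ leads from } s \textit{ to } s^*\},\qquad \mathrm{OC}(s^*)=-v(s^*)\geqslant0.$$

*Proof.* (a) For excessive $F$, apply (3.1) at each stage of $P$. For $g$ and $v$, let $P$ have $M$ stages. Placing $P$ in front of a path from $y$ gives

$$V^{M+N}(x,s^*)\leqslant c(P)+V^N(y,s^*),\qquad V_*^{M+N}(x)\leqslant c(P)+V_*^N(y).$$

Take lower limits in $N$.

(b) A stabilizing action can be added at no cost after a path that ends at $s^*$, or before a path that starts there. Thus each sequence decreases to its infimum. Finally, $v(s^*)\leqslant V_*^0(s^*)=0$. ∎

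## 4. Steady State Policies and Bounds

Fix $S_0\subseteq S$ with $s^*\in S_0$. An *SSP with domain $S_0$ and target $s^*$* is a policy that, from each $s\in S_0$, reaches $s^*$ in finitely many stages and uses a stabilizing action from its first arrival onward. Let $\Omega$ be the set of these policies. For $\pi\in\Omega$ and $s\in S_0$, let $N(\pi,s)$ be the number of stages before the first arrival, and put

$$p(\pi,s)=V_\pi^{N(\pi,s)}(s)-N(\pi,s)\,c_f(s^*). \tag{4.1}$$

In particular, $N(\pi,s^*)=0$ and $p(\pi,s^*)=0$. When $c_f(s^*)=0$, nothing is paid after arrival, so

$$V_\pi^N(s)=p(\pi,s)\ \text{ for } N\geqslant N(\pi,s),\qquad\text{and hence}\qquad \mathrm{OC}(\pi,s)=p(\pi,s)-v(s). \tag{4.2}$$

Both theorems use Flynn's hypothesis.

*Assumption* 4.1. The function $W$ is excessive at $s^*$, and it is finite and bounded above on $\mathrm{ACS}(S_0)$.

For $K\geqslant0$, let

$$U^K=\sup_{y\in\mathrm{ACS}(S_0)}\,[W(y)-V_*^K(y)+Kc_f(s^*)].$$

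This is finite by Assumption 4.1 and the boundedness of $c$.

**Theorem 4.1** (Flynn [6, Theorem 5.1]). *Suppose Assumption 4.1 holds, $\pi\in\Omega$, $s\in S_0$, and $K\geqslant0$. Then*

$$V_\pi^N(s)-V_*^N(s)\leqslant p(\pi,s)-W(s)+U^K<\infty,\qquad\textit{for } N\geqslant\max\{N(\pi,s),K\},$$

*and $\mathrm{OC}(\pi,s)$ obeys the same bound. In particular, $\mathrm{OC}(s^*)\leqslant U^K$, so $s^*$ is an optimal steady state.*

*Proof.* Take any path from $s$ with $N\geqslant K$ stages, and let $y$ be its state after $N-K$ stages. By (3.5), these stages cost at least $W(s)-W(y)$. The remaining ones cost at least $V_*^K(y)$. Since $y\in\mathrm{ACS}(S_0)$,

$$V_*^N(s)\geqslant W(s)-U^K,\qquad\text{for } N\geqslant K. \tag{4.3}$$

With (4.2), this gives both bounds. The last assertion is the case $s=s^*$. ∎

## 5. The Three Penalties

**Theorem 5.1** (Flynn [6, Theorem 6.1]). *Suppose Assumption 4.1 holds and $\Omega\neq\varnothing$. Then the following hold for all $\pi\in\Omega$ and $s\in S_0$.*

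(a) *Both $W^{\mathrm G}_{s^*}$ and $V^\infty_{s^*}$ are excessive at $s^*$, and both take finite values on $S_0$.*

(b) *There is exactly one decomposition*

$$\mathrm{OC}(\pi,s)=O_{\mathrm G}(\pi,s)+O(s,s^*)+\mathrm{OC}(s^*) \tag{5.1}$$

*into a real function of $(\pi,s)$, a real function of $s$, and a constant, such that*

$$\inf_{\hat\pi\in\Omega}O_{\mathrm G}(\hat\pi,s)=0\qquad\textit{and}\qquad O(s^*,s^*)=0. \tag{5.2}$$

*Its three terms are nonnegative. The constant is given by (3.2), and*

$$O_{\mathrm G}(\pi,s)=p(\pi,s)-W^{\mathrm G}_{s^*}(s),\qquad O(s,s^*)=W^{\mathrm G}_{s^*}(s)-V^\infty_{s^*}(s). \tag{5.3}$$

(c) *$O_{\mathrm G}(\pi,s)\leqslant p(\pi,s)-W(s)<\infty$, and the first inequality is an equality when $s=s^*$.*

(d) *For every $M\geqslant1$,*

$$O_{\mathrm G}(\pi,s)+O(s,s^*)\leqslant p(\pi,s)+V^M(s^*,s)-Mc_f(s^*).$$

In order, the terms of (5.1) charge for the route to the target, for the visit, and for remaining there to the end. Part (d) is stated in [6] for $s$ accessible from $s^*$. For other $s$, its right side is infinite.

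*Proof.* By (4.3), $v>-\infty$ on $S_0$. With Lemma 3.1(b), this shows that $V_*^N(s^*)$ converges to the finite number $v(s^*)\leqslant0$. Therefore, on all of $S$,

$$W^{\mathrm G}_{s^*}=g,\qquad V^\infty_{s^*}=v-v(s^*). \tag{5.4}$$

Apply (3.5) to $W$ and to $v$, and take the infimum over paths from $s$ to $s^*$. This gives

$$W(s)\leqslant g(s),\qquad v(s)\leqslant g(s)+v(s^*). \tag{5.5}$$

Since $p(\pi,s)$ is the cost of one such path,

$$\infty>p(\pi,s)\;\geqslant\; g(s)\;\geqslant\; g(s)+v(s^*)\;\geqslant\; v(s)>-\infty. \tag{5.6}$$

At the target, $0=W(s^*)\leqslant g(s^*)\leqslant p(\pi,s^*)=0$, so $g(s^*)=0$.

(a) The two functions in (5.4) vanish at $s^*$. They satisfy (3.1) by the one-stage case of (3.5), and they are finite on $S_0$ by (5.6).

(b) Define $O_{\mathrm G}$ and $O$ by (5.3). From left to right, the gaps between the four numbers in (5.6) are $O_{\mathrm G}(\pi,s)$, $\mathrm{OC}(s^*)$, and $O(s,s^*)$. They are finite and nonnegative, and their sum is $p(\pi,s)-v(s)$, which is $\mathrm{OC}(\pi,s)$ by (4.2). Part (a) gives $O(s^*,s^*)=0$.

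For the infimum in (5.2), cut any path $P$ from $s$ to $s^*$ at its first visit to $s^*$. The discarded part leads from $s^*$ to $s^*$, so it costs at least $g(s^*)=0$. Change $\pi$ for the initial state $s$ only, so that it follows the retained part and then stabilizes. The result is a policy $\hat\pi\in\Omega$ with $p(\hat\pi,s)\leqslant c(P)$. Hence $\inf_{\hat\pi\in\Omega}p(\hat\pi,s)=g(s)$, as required.

In any decomposition satisfying (5.2), the last two terms add up to $\inf_{\hat\pi\in\Omega}\mathrm{OC}(\hat\pi,s)$. Taking $s=s^*$ determines the constant. This determines the second term, and then the first.

(c) This is the first inequality of (5.5), whose two sides are finite on $S_0$ and vanish at $s^*$.

(d) The left side equals $p(\pi,s)+v(s^*)-v(s)$. By (3.5), every path from $s^*$ to $s$ costs at least $v(s^*)-v(s)$. Thus $v(s^*)-v(s)\leqslant V^M(s^*,s)$. ∎

*Remark* 5.1. The four numbers in (5.6) are the lower limits of the best $N$-stage costs under successively weaker requirements: follow $\pi$; end at $s^*$; visit $s^*$; no requirement. Only the third needs checking. The best $N$-stage cost with a visit is

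$$\min_{0\leqslant k\leqslant N}\,[V^k(s,s^*)+V_*^{N-k}(s^*)].$$

By Lemma 3.1(b), every term is at least $g(s)+v(s^*)$, and the term with $k=\lfloor N/2\rfloor$ tends to this value. Each penalty is thus exactly the saving from one relaxation.
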